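# On Optimal Generalization of Generative Adversarial Imitation Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Generative Adversarial Imitation Learning (GAIL) learns from demonstrations that are dependent in time. Chen et al. (2020) bounded its generalization error for exponentially β-mixing experts in terms of a covering number of the reward class. We determine the optimal error. Specifically, we show: (1) For every bounded reward class, every mixing rate, and every number and length of trajectories, the minimax expected error equals an explicit weighted Rademacher complexity up to absolute constants, and GAIL attains it; (2) Under the assumptions of Chen et al., GAIL satisfies a high-probability bound with no logarithmic loss in the sample size, and under geometric mixing this bound is optimal in the confidence level as well. The lower bounds hold even for deterministic experts and known dynamics. The main tool is an exact symmetrization of Markov chains, which swaps two independent trajectories between random cut times.

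## 1 Introduction

A robot that learns from demonstrations usually sees a few long recordings, in which neighbouring observations are strongly dependent. We ask how much such recordings are worth.

Consider a Markov decision process (MDP) with an unknown expert policy $\pi^*$. The learner observes $n$ trajectories of length $T$, so $N=nT$ state-action pairs in all. Given a reward class $\mathcal R$, GAIL (Ho and Ermon, 2016) solves
$$\min_{\pi}\ \sup_{r\in\mathcal R}\ \big|\mathbb E_{\pi}r-\mathbb E_{\pi_n^*}r\big|,\tag{1}$$
where $\mathbb E_\pi r$ is the stationary average reward of $\pi$ and $\mathbb E_{\pi_n^*}r$ is the average over the demonstrations. Suppose that rewards are bounded by $B_r$ and that the expert's mixing coefficients satisfy $\beta(k)\le\beta_0e^{-\beta_1k^\alpha}$. The main theorem of Chen et al. (2020) then bounds the excess error of (1), with probability $1-\delta$, by
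$$O\bigg(B_r\sqrt{\frac{\zeta}{N}\log\mathcal N\Big(\mathcal R,\sqrt{\zeta/N},\|\cdot\|_\infty\Big)}+B_r\sqrt{\frac{\zeta\log(1/\delta)}{N}}\bigg),\qquad \zeta=\Big(\frac1{\beta_1}\log\frac{\beta_0T}{\delta}\Big)^{1/\alpha},\tag{2}$$
where $\mathcal N$ is the covering number. The known tools for sharpening (2) are of three kinds:

- **Blocking** (Yu, 1994; Mohri and Rostamizadeh, 2009; Wolfer and Alquier, 2024). This handles any class through its Rademacher complexity, but it wastes data. It leaves $N/\zeta$ effective samples under exponential mixing, and $N^{\gamma/(1+\gamma)}$ when $\beta(k)\asymp k^{-\gamma}$.

- **Chaining and moment inequalities** (Doukhan et al., 1995; Rio, 1998; Dedecker and Merlevède, 2015; Deb and Mukherjee, 2024; Dedecker et al., 2026). These can avoid the loss in expectation or asymptotically, for classes that satisfy an entropy or smoothness condition. The related tail bounds for one function (Merlevède et al., 2009, 2011) keep logarithms of the sample size in their secondary terms.

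- **Regeneration and coupling** (Adamczak, 2008; Paulin, 2015; Dedecker and Gouëzel, 2015; Bertail and Portier, 2019; Banerjee and Alquier, 2026). These bounds depend on worst-case mixing times, minorization constants or regeneration times, none of which is a parameter of (2).

Three difficulties stand in the way of an optimal bound. First, the usual symmetrization fails for dependent data. Second, β-mixing is an average over states, so it gives no control that is uniform in the starting state. Third, dependence acts on many time scales at once, and the way these scales combine depends on the reward class. Our contributions are as follows:

- We define a weighted Rademacher complexity and prove that it bounds the expected error of GAIL (Theorem 1). No condition is placed on the mixing rate or on the entropy of $\mathcal R$.

- Under the assumptions behind (2), we replace $\zeta$ by a mixing time that depends on neither $T$ nor $\delta$, and the covering number by the Rademacher complexity (Theorem 2).

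- We prove matching lower bounds for all learners, separately for each reward class (Theorem 3).

To our knowledge, no characterization valid for every class and every mixing rate was known, either for imitation learning or for empirical processes of Markov chains.

The closest work is Deb and Mukherjee (2024). They prove upper bounds in expectation under bracketing conditions, and they discovered that rich classes retain their i.i.d. rate under long-range dependence. For Markov data, Corollary 2 recovers the exponents of their sup-norm result and shows that they are minimax. Banerjee and Alquier (2026) obtain a minimax rate for a single mean under moment conditions on regeneration times. Hill (2025) gives an asymptotic symmetrization through Gaussian approximation. Later analyses of imitation learning count independent samples or episodes (Xu et al., 2020; Foster et al., 2024; Li et al., 2025; and Zhou et al., 2026, for a regularized formulation), and do not measure the gain from mixing within a trajectory.

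Our proofs use several existing ideas. The symmetrization combines splitting (Nummelin, 1978), pairwise minorization (Roberts and Rosenthal, 2001) and cluster swapping from statistical physics (van den Berg, 1993; Sheffield, 2005). Summation by parts is used as in multiplier inequalities (Han and Wellner, 2019). Lemma 4(d) is an adapted-sequence relative of results of Montgomery-Smith (2002). The lower bound combines long holding times (Doukhan et al., 1994) with unseen states (Rajaraman et al., 2020).

**Notation.** The $\sigma_i$ are independent uniform signs, and $\mathbf 1_m$ is the vector of $m$ ones. We write $\|\mu-\nu\|_{\rm TV}=\sup_A|\mu(A)-\nu(A)|$. The letters $c,C$ denote positive absolute constants, and a subscript shows dependence on a parameter.

## 2 Generalization of GAIL

The state and action spaces are standard Borel. Rewards depend on $x=(s,a)$ through a measurable feature $\psi(x)\in\mathcal Z$, and we write $r(x)$ for $r(\psi(x))$. This covers both $\psi(x)=x$ and the features $(\psi_s,\psi_a)$ of Chen et al. (2020). The expert induces a kernel $K$ on state-action pairs, with stationary law $\rho$.

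**Definition 1.** The $\mathcal R$-distance is $d_{\mathcal R}(\pi,\pi')=\sup_{r\in\mathcal R}|\mathbb E_\pi r-\mathbb E_{\pi'}r|$. Given a policy class $\Pi$, we call $\hat\pi\in\Pi$ an *$\epsilon$-solution of GAIL* if $d_{\mathcal R}(\pi_n^*,\hat\pi)\le\inf_{\pi\in\Pi}d_{\mathcal R}(\pi_n^*,\pi)+\epsilon$. Its excess error is
$$\mathcal E(\hat\pi)=d_{\mathcal R}(\pi^*,\hat\pi)-\inf_{\pi\in\Pi}d_{\mathcal R}(\pi^*,\pi).$$

For symmetric $\mathcal R$, this is the quantity bounded by (2). A *profile* is any nonincreasing function $b:\{0,1,\dots\}\to[0,1]$ with $b(0)=1$.

**Assumption 1.** The $n$ trajectories are independent and stationary, and for a profile $b$,
$$\beta(k):=\int\|K^k(x,\cdot)-\rho\|_{\rm TV}\,\rho(dx)\le b(k),\qquad k\ge1.$$

This $\beta(k)$ is the usual mixing coefficient of a stationary Markov chain (Davydov, 1973). The profile need not be summable, or even tend to zero.

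**Assumption 2.** Every $r\in\mathcal R$ is measurable with $\|r\|_\infty\le B_r$. For measurability, every member of $\mathcal R$ is a pointwise limit of a sequence from a fixed countable subclass.

**Definition 2.** For a finite vector $y$ of weights, let
$$\Phi(y)=\sup_{z_i,z_i'\in\mathcal Z}\ \mathbb E\sup_{r\in\mathcal R}\Big|\sum_i\sigma_iy_i\big(r(z_i)-r(z_i')\big)\Big|.$$
Put $\mathfrak R_m=\Phi(\mathbf 1_m)/m$ and $D=\mathfrak R_1\le2B_r$. The *weighted Rademacher complexity* is
$$\mathfrak R^b_{n,T}=\frac1N\sup\Big\{\Phi(y):\ 0\le y_i\le T,\ \ \sum_{i:\,y_i>k}y_i\le Nb(k)\ \text{ for }k=0,1,2,\dots\Big\}.$$

Here $\mathfrak R_m$ is at most twice the ordinary worst-case Rademacher complexity on $m$ points, and $D$ is the largest oscillation of a reward. The weighted version lets an adversary arrange the $N$ observations into runs of repeated values, provided that runs longer than $k$ hold at most a fraction $b(k)$ of the data.

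**Theorem 1 (Main Result).** *Under Assumptions 1 and 2, for all $n,T\ge1$, every $\epsilon$-solution of GAIL satisfies*
$$\mathbb E\,\mathcal E(\hat\pi)\le C\,\mathfrak R^b_{n,T}+\epsilon .$$

Theorem 3 will show that no learner can guarantee less than $\mathfrak R^b_{n,T}/22$. We next turn to high-probability bounds.

**Assumption 3.** There are an integer $\tau\ge1$ and $\alpha\in(0,1]$ such that $\beta(k)\le\exp(-(k/\tau)^\alpha)$ for all $k\ge\tau$.

The condition $\beta(k)\le\beta_0e^{-\beta_1k^\alpha}$, in which we may take $\beta_0\ge1$, implies Assumption 3 with exponent $\min\{\alpha,1\}$ and
$$\tau=\big\lceil(\beta_1^{-1}\log(e\beta_0))^{1/\alpha}\big\rceil.\tag{3}$$
Indeed, $\beta_1k^\alpha\ge(1+\log\beta_0)(k/\tau)^\alpha\ge(k/\tau)^\alpha+\log\beta_0$ for $k\ge\tau$.

**Theorem 2.** *Suppose Assumptions 1–3 hold. Let $m=n\lceil T/\tau\rceil$ and $\delta\in(0,1)$. With probability at least $1-\delta$, every $\epsilon$-solution of GAIL satisfies*
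$$\mathcal E(\hat\pi)\le C_\alpha\bigg(\mathfrak R_m+D\sqrt{\frac{\log(e/\delta)}m}+D\,\frac{\log^{1/\alpha}(e/\delta)}m\bigg)+\epsilon .$$
*The third term can be deleted if $\alpha=1$ or $m\ge\log^{2/\alpha-1}(e/\delta)$.*

To compare with (2), note that $m\ge N/\tau$, and that the finite class bound gives, for every $u>0$,
$$\mathfrak R_m\le2u+2B_r\sqrt{2\log(2\mathcal N(\mathcal R,u,\|\cdot\|_\infty))/m}.$$
Thus the constant $\tau$ replaces the growing factor $\zeta$ in both terms of (2). When the third term is needed, it is $O(B_r\zeta/N)$ for fixed mixing parameters.

**Proof Sketch.** We run two independent copies of the expert chain and observe them about once per mixing time. At most steps, the transition of the pair can be drawn from a kernel that does not distinguish the two copies. We call such a step a *cut*. Exchanging the copies between two consecutive cuts preserves their joint law exactly. Each stretch between cuts therefore carries an independent random sign, and the error is controlled by $\Phi$ evaluated at the lengths of the stretches.

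A doubling argument bounds the share of the data in long stretches in terms of $b$, which gives Theorem 1. Under Assumption 3, a renewal inequality gives stretched exponential tails for the lengths, which gives Theorem 2. Complete proofs are in Appendix A. ∎

**Corollary 1.** *For every profile and every reward class,*
$$\mathfrak R_N\le\mathfrak R^b_{n,T}\le\Big(1+2\sum_{k=1}^{T-1}\sqrt{b(k)/k}\Big)\mathfrak R_N .$$

In particular, if $\beta(k)=O(k^{-\gamma})$ with $\gamma>1$, then GAIL has the worst-case rate of $N$ independent samples for *every* reward class. Blocking gives only $N^{\gamma/(1+\gamma)}$ samples.

**Corollary 2.** *Let $b(k)=(1+k)^{-\gamma}$ with $\gamma>0$, and let $\bar y_i=\min\{T,(N/i)^{1/(1+\gamma)}\}$ for $1\le i\le N$. Then $\mathfrak R^b_{n,T}\asymp_\gamma\Phi(\bar y)/N$. If also $\mathfrak R_m\asymp m^{-\kappa}$ for some $\kappa\in(0,1/2]$, then, uniformly in $n$ and $T$,*
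$$\mathfrak R^b_{n,T}\asymp\begin{cases}N^{-\kappa},&\kappa<\gamma/(1+\gamma),\\[2pt] \min\{N^{-\gamma/(1+\gamma)},\ n^{-\kappa}T^{-\gamma(1-\kappa)}\},&\kappa>\gamma/(1+\gamma).\end{cases}$$

**Example 1: Kernel Rewards.** Let $r(z)=\langle\theta,g(z)\rangle$ with $\|\theta\|\le B_\theta$, where $g$ is a bounded map into a separable Hilbert space. Khintchine's and Jensen's inequalities give $D\|y\|_2/\sqrt2\le\Phi(y)\le D\|y\|_2$. Under geometric mixing the error is $O(D\sqrt{\tau\log(e/\delta)/N})$, whatever the feature dimension. For one trajectory and polynomial mixing, the optimal rate is $T^{-1/2}$ if $\gamma>1$, $\sqrt{\log T/T}$ if $\gamma=1$, and $T^{-\gamma/(1+\gamma)}$ if $\gamma<1$.

**Example 2: Neural Network Rewards.** Take the ReLU networks of Chen et al. (2020), with depth $L$, widths at most $d$, spectral norms at most $1$ and inputs of norm at most $\sqrt2$. Their entropy at scale $u$ is at most $d^2L\log(1+CL/u)$. Dudley's integral gives $\mathfrak R_m\le Cd\sqrt{L\log(2L)/m}$, so Theorem 2 yields a bound with no logarithm of $n$ or $T$.

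**Example 3: Lipschitz Rewards.** Let $\mathcal R$ consist of the $1$-Lipschitz functions on $[0,1]^d$ that vanish at the origin, with $d\ge3$. Then $d_{\mathcal R}$ is a Wasserstein distance, and the bound (2) diverges. The classical chaining and packing estimates give $\mathfrak R_m\asymp_d m^{-1/d}$. Hence the optimal rate is $N^{-1/d}$ as soon as $\gamma>1/(d-1)$.

**Remark 1 (The Tradeoff between Number and Length of Trajectories).** In the first case of Corollary 2, only the total $N$ matters. In the second, dividing a fixed budget among more trajectories starts to help once $n$ exceeds $T^\gamma$.

## 3 Optimality of GAIL

A *learner* is any measurable, possibly randomized, map from demonstrations to policies. It may know the MDP, the features, the reward class, the profile and the list of candidate experts.

**Theorem 3.** *Fix a class $\mathcal R$ on $\mathcal Z$ that satisfies Assumption 2, and fix $n,T\ge1$.*

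*(a) For every profile $b$, there are a finite MDP, a feature map into $\mathcal Z$, and a finite family of deterministic experts satisfying Assumption 1, such that every learner has*
$$\max_{\pi^*}\ \mathbb E\,d_{\mathcal R}(\pi^*,\hat\pi)\ge\tfrac1{22}\,\mathfrak R^b_{n,T}.$$

*(b) There are absolute constants $c,\delta_0>0$ with the following property. For every integer $\tau\ge1$ and every $\delta\le\delta_0$, there are such an MDP, feature map and family, satisfying Assumption 3 for all $\alpha$, such that every learner has*
$$\max_{\pi^*}\ \mathbb P\bigg(d_{\mathcal R}(\pi^*,\hat\pi)\ge c\,\mathfrak R_m+cD\min\Big\{1,\sqrt{\tfrac{\log(1/\delta)}m}\Big\}\bigg)\ge2\delta,\qquad m=n\lceil T/\tau\rceil .$$

If $\Pi$ contains the experts, then $\mathcal E(\hat\pi)=d_{\mathcal R}(\pi^*,\hat\pi)$. Theorems 1 and 3(a) therefore identify the minimax expected error as $\mathfrak R^b_{n,T}$, up to absolute constants. Part (b) shows that Theorem 2 is optimal whenever its third term can be deleted.

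**Proof Sketch.** Given weights $y$, we build a queue in which jobs of type $i$ arrive rarely and stay for $\lceil y_i\rceil$ steps. The expert makes one binary choice for each type. The constraints of Definition 2 ensure that the queue has profile $b$. Each type has stationary mass of order $y_i/N$, yet with constant probability it never appears in the demonstrations. The choices at the unseen types form a weighted Rademacher sum that the learner cannot predict. The complete proof is in Appendix B. ∎

## 4 Discussions

In worst-case expected $\mathcal R$-distance, matching plain empirical averages is optimal at every mixing rate. Thinning the data, reweighting it, or knowing the dynamics can improve only the constant. GAIL reaches this rate without knowing the profile.

The results have some limits. Like (2), our complexity is a worst case over feature distributions, so distribution-dependent bounds can be smaller for a particular expert. The lower bound uses features that depend jointly on the state and the action. The upper bounds use the Markov property, which the blocking and chaining results cited above do not need. For $\alpha<1$ and $m<\log^{2/\alpha-1}(e/\delta)$, we do not claim that the third term of Theorem 2 is optimal. The constants are large and have not been optimized.

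## References

Adamczak, R. (2008). A tail inequality for suprema of unbounded empirical processes with applications to Markov chains. *Electron. J. Probab.* 13.

Banerjee, I. and Alquier, P. (2026). Self-normalized Bernstein inequalities for regenerative processes and applications to learning without independence. arXiv:2610.30119.

Bertail, P. and Portier, F. (2019). Rademacher complexity for Markov chains: Applications to kernel smoothing and Metropolis–Hastings. *Bernoulli* 25.

Chen, M., Wang, Y., Liu, T., Yang, Z., Li, X., Wang, Z. and Zhao, T. (2020). On computation and generalization of generative adversarial imitation learning. arXiv:2001.02792.

Davydov, Y. (1973). Mixing conditions for Markov chains. *Theory Probab. Appl.* 18.

Deb, N. and Mukherjee, D. (2024). Trade-off between dependence and complexity for nonparametric learning: An empirical process approach. arXiv:2401.08978.

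Dedecker, J. and Gouëzel, S. (2015). Subgaussian concentration inequalities for geometrically ergodic Markov chains. *Electron. Commun. Probab.* 20.

Dedecker, J., Kroll, M., Merlevède, F. and Wendler, M. (2026). The empirical process of strongly mixing data. arXiv:2612.26461.

Dedecker, J. and Merlevède, F. (2015). Moment bounds for dependent sequences in smooth Banach spaces. *Stochastic Process. Appl.* 125.

Doukhan, P., Massart, P. and Rio, E. (1994). The functional central limit theorem for strongly mixing processes. *Ann. Inst. H. Poincaré Probab. Statist.* 30.

Doukhan, P., Massart, P. and Rio, E. (1995). Invariance principles for absolutely regular empirical processes. *Ann. Inst. H. Poincaré Probab. Statist.* 31.

Foster, D., Block, A. and Misra, D. (2024). Is behavior cloning all you need? Understanding horizon in imitation learning. arXiv:2407.15007.

Han, Q. and Wellner, J. (2019). Convergence rates of least squares regression estimators with heavy-tailed errors. *Ann. Statist.* 47.

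Hill, J. (2025). Symmetrization for high dimensional dependent random variables. arXiv:2506.00547.

Ho, J. and Ermon, S. (2016). Generative adversarial imitation learning. *NeurIPS*.

Li, S., Zhou, D. and Zhang, W. (2025). Near-optimal second-order guarantees for model-based adversarial imitation learning. arXiv:2510.09487.

Marshall, A., Olkin, I. and Arnold, B. (2011). *Inequalities: Theory of Majorization and Its Applications*. Springer.

Merlevède, F., Peligrad, M. and Rio, E. (2009). Bernstein inequality and moderate deviations under strong mixing conditions. *High Dimensional Probability V*.

Merlevède, F., Peligrad, M. and Rio, E. (2011). A Bernstein type inequality and moderate deviations for weakly dependent sequences. *Probab. Theory Related Fields* 151.

Mohri, M. and Rostamizadeh, A. (2009). Rademacher complexity bounds for non-i.i.d. processes. *NeurIPS*.

Montgomery-Smith, S. (2002). Rearrangement invariant norms of symmetric sequence norms of independent sequences of random variables. *Israel J. Math.* 131.

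Nummelin, E. (1978). A splitting technique for Harris recurrent Markov chains. *Z. Wahrsch. Verw. Gebiete* 43.

Paulin, D. (2015). Concentration inequalities for Markov chains by Marton couplings and spectral methods. *Electron. J. Probab.* 20.

Rajaraman, N., Yang, L., Jiao, J. and Ramchandran, K. (2020). Toward the fundamental limits of imitation learning. *NeurIPS*.

Rio, E. (1998). Processus empiriques absolument réguliers et entropie universelle. *Probab. Theory Related Fields* 111.

Roberts, G. and Rosenthal, J. (2001). Small and pseudo-small sets for Markov chains. *Stoch. Models* 17.

Sheffield, S. (2005). Random surfaces. *Astérisque* 304.

Szarek, S. (1976). On the best constants in the Khinchin inequality. *Studia Math.* 58.

van den Berg, J. (1993). A uniqueness condition for Gibbs measures, with application to the 2-dimensional Ising antiferromagnet. *Comm. Math. Phys.* 152.

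Wolfer, G. and Alquier, P. (2024). Optimistic estimation of convergence in Markov chains with the average-mixing time. arXiv:2402.10506.

Xu, T., Li, Z. and Yu, Y. (2020). Error bounds of imitating policies and environments. *NeurIPS*.

Yu, B. (1994). Rates of convergence for empirical processes of stationary mixing sequences. *Ann. Probab.* 22.

Zhou, H., Li, S., Braverman, A. and Zhang, W. (2026). Provable benefits of regularization: Fast rates for adversarial imitation learning. arXiv:2609.35698.

## Appendix A: Proofs in Section 2

Write $\mathbf r(z)=(r(z))_{r\in\mathcal R}$, let $\|\cdot\|$ be the supremum norm over $\mathcal R$, and let $\mathcal V=\{\mathbf r(z)-\mathbf r(z'):z,z'\in\mathcal Z\}$. Denote the demonstrations by $X_t^{(i)}$, and set
$$\Delta=\Big\|\frac1N\sum_{i,t}\mathbf r(X^{(i)}_t)-\int\mathbf r\,d\rho\Big\|\le D.$$
The triangle inequality gives $|d_{\mathcal R}(\pi_n^*,\pi)-d_{\mathcal R}(\pi^*,\pi)|\le\Delta$ for all $\pi$. Hence
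$$\mathcal E(\hat\pi)\le2\Delta+\epsilon,\tag{4}$$
and it suffices to bound $\Delta$.

### A.1 Weighted Rademacher Sums

For $q\ge1$, let $\Phi_q(y)=\sup_{v_i\in\mathcal V}(\mathbb E\|\sum_i\sigma_iy_iv_i\|^q)^{1/q}$, so that $\Phi_1=\Phi$. By convexity, the supremum is unchanged if the $v_i$ range over the convex hull of $\mathcal V$. Each $\Phi_q$ is a seminorm that is invariant under permutations and sign changes.

For nonnegative vectors, padded with zeros if necessary, write $y\prec y'$ if for every $j$ the sum of the $j$ largest entries of $y$ is at most that of $y'$. We use two standard facts (Marshall et al., 2011). Seminorms with the above invariances are monotone for $\prec$. The relation $\prec$ is preserved when an increasing convex function is applied to all entries.

**Lemma 1.** *(a) $\Phi_q(y)\le D\|y\|_1$, and $\Phi_q(y)\le\Phi(y)+CD\sqrt q\,\|y\|_2$.*

*(b) If $y^{(k)}$ repeats every entry of $y$ exactly $k$ times, then $\Phi(y^{(k)})\ge\sqrt{k/2}\,\Phi(y)$. In particular, $\Phi(\mathbf 1_m)\ge D\sqrt{m/2}$, and $\Phi(\mathbf 1_j)\le2\sqrt{j/m}\,\Phi(\mathbf 1_m)$ for $j\le m$.*

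*(c) If $y_1\ge\dots\ge y_m\ge y_{m+1}=0$, then $\max_jy_j\Phi(\mathbf 1_j)\le\Phi(y)\le\sum_j(y_j-y_{j+1})\Phi(\mathbf 1_j)$.*

*Proof.* (a) The first bound is the triangle inequality. Flipping $\sigma_i$ changes the norm by at most $2D|y_i|$, so the second follows from the bounded differences inequality.

(b) Use the same $v_i$ for all $k$ copies of $y_i$. The sum of their signs has the law of $\sigma_iB_i$, where $B_i$ is independent of $\sigma_i$ and distributed as $|\sigma_1+\dots+\sigma_k|$. Khintchine's inequality gives $\mathbb EB_i\ge\sqrt{k/2}$ (Szarek, 1976). Now apply Jensen's inequality in the $B_i$. For the last claim, take $k=\lfloor m/j\rfloor\ge m/(2j)$.

(c) Use monotonicity and the identity $y=\sum_j(y_j-y_{j+1})\mathbf 1_j$. ∎

### A.2 Exact Symmetrization

Fix an integer $\ell\ge1$ and a number $\eta$ with $\beta(\ell)\le\eta\le1/64$. Let $\mu=\rho\otimes\rho$ and $Q=K^\ell\otimes K^\ell$. Thus $Q$ moves two independent copies of the chain by $\ell$ steps. To *swap* a pair means to exchange its two coordinates.

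Take a jointly measurable density of the absolutely continuous part of $K^\ell(x,\cdot)$ with respect to $\rho$, and let $g(x,x')$ be its minimum with $1$. Then
$$K^\ell(x,dx')\ge g(x,x')\rho(dx'),\qquad\iint(1-g)\,d\rho\,d\rho=\beta(\ell).$$
For $w=(x_1,x_2)$ and $w'=(x_1',x_2')$, define
$$h_0(w,w')=g(x_1,x_1')\,g(x_1,x_2')\,g(x_2,x_1')\,g(x_2,x_2').$$
This function is unchanged if either argument alone is swapped. Moreover, $Q(w,dw')\ge h_0(w,w')\mu(dw')$ and $\iint(1-h_0)\,d\mu\,d\mu\le4\eta$.

We next trim $h_0$. Let
$$A=\Big\{w:\int h_0(w,\cdot)\,d\mu\ge\tfrac34\Big\},\qquad A'=\Big\{w':\int h_0(\cdot,w')\,d\mu\ge\tfrac34\Big\},$$
and put $h(w,w')=1_A(w)h_0(w,w')1_{A'}(w')$. This has the same swap invariance as $h_0$. By Markov's inequality, the complements of $A$ and $A'$ each have measure at most $16\eta\le1/4$. Therefore
$$\int h(w,\cdot)\,d\mu\ge\tfrac12\ \text{ on }A,\qquad\int h(\cdot,w')\,d\mu\ge\tfrac12\ \text{ on }A',\qquad\iint(1-h)\,d\mu\,d\mu\le36\eta.\tag{5}$$

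Let $Q_1(w,dw')=h(w,w')\mu(dw')$ and $Q_0=Q-Q_1$. Draw $W_0\sim\mu$. Given the past, draw $(W_t,J_t)$ so that $\{W_t\in dw',J_t=j\}$ has probability $Q_j(W_{t-1},dw')$, for $j\in\{0,1\}$. The coordinates of $W_t=(W_{t,1},W_{t,2})$ are then two independent stationary $K^\ell$-chains.

When $J_t=1$, we place a *cut* between $t-1$ and $t$. The cuts divide time into intervals, which we call *clusters*. Define
$$p_k(w)=\mathbb P(J_1=\dots=J_k=0\mid W_0=w),\qquad p(k)=\int p_k\,d\mu .$$
Then $p$ is nonincreasing, $p(0)=1$, and $p(1)\le36\eta$.

Let $M=\lceil T/\ell\rceil$, and take $n$ independent copies of this construction on the times $0,\dots,M-1$. For each copy, list the cluster lengths in time order and pad the list with zeros to length $M$. Concatenate the lists into $\xi=(\xi_1,\dots,\xi_{nM})$, and let $(\mathcal F_j)$ be its natural filtration.

**Lemma 2.** *For all $q\ge1$, integers $k\ge0$ and real $u>0$:*

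*(a) $N\|\Delta\|_{L^q}\le\min\{\ell,T\}\,\|\Phi_q(\xi)\|_{L^q}$.*

*(b) $\mathbb P(\xi_j>k\mid\mathcal F_{j-1})\le4p(k)$.*

*(c) $\sum_j\mathbb E[\xi_j1\{\xi_j\ge u\}\mid\mathcal F_{j-1}]\le9nM\,p(\lfloor u/2\rfloor)\,1\{u\le M\}$.*

*Proof.* (a) Split $\{0,\dots,T-1\}$ into its $\min\{\ell,T\}$ nonempty residue classes modulo $\ell$. By Minkowski's inequality, it suffices to bound the $L^q$ norm of the centered sum over one class by $\|\Phi_q(\xi)\|_{L^q}$. Such a class gives $n$ stationary $K^\ell$-trajectories of some length $M'\le M$. By Jensen's inequality, we may replace the centered sum by the sum of $\mathbf r(W_{t,1})-\mathbf r(W_{t,2})$ over $t<M'$ and over the $n$ copies.

Fix a pattern of cuts in one copy. On the event that this pattern occurs, the law of $(W_t)_{t<M'}$ is
$$\prod_{\text{cuts }t}h(w_{t-1},w_t)\ \prod_{\text{clusters }[t_0,t_1]}\Big(\mu(dw_{t_0})\prod_{t=t_0+1}^{t_1}Q_0(w_{t-1},dw_t)\Big).$$
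The measure $\mu$ is swap invariant, and $Q_0$ is invariant when both its arguments are swapped. So the measure in parentheses is invariant when all pairs in its cluster are swapped. The factors $h$ do not change either.

We may therefore swap each cluster according to an independent fair coin without changing the law. Let $V_j$ be the sum of $\mathbf r(W_{t,1})-\mathbf r(W_{t,2})$ over cluster $j$. Then $\sum_jV_j$ has the law of $\sum_j\sigma_jV_j$. Each $V_j$ is a sum of at most $\xi_j$ elements of $\mathcal V$, and $0\in\mathcal V$, so $V_j\in\xi_j\,\mathrm{conv}\,\mathcal V$. Hence $\mathbb E_\sigma\|\sum_j\sigma_jV_j\|^q\le\Phi_q(\xi)^q$, which proves (a).

(b) The first cluster of a copy satisfies $\mathbb P(\xi_j>k\mid\mathcal F_{j-1})\le p(k)$. For a later cluster, $\mathcal F_{j-1}$ determines whether it exists and, if so, its starting time $t$. Condition further on $W_0,\dots,W_{t-1}$. Since $J_t=1$, the density of $W_t$ with respect to $\mu$ is $h(W_{t-1},\cdot)/\int h(W_{t-1},\cdot)\,d\mu$, which is at most $2\cdot1_{A'}$ by (5). So the conditional probability that $\xi_j>k$ is at most $2\int_{A'}p_k\,d\mu$.

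On the other hand, stationarity and (5) give
$$p(k)-p(k+1)=\mathbb P(J_1=1,\,J_2=\dots=J_{k+1}=0)=\iint h(w,w')p_k(w')\,\mu(dw)\mu(dw')\ge\frac12\int_{A'}p_k\,d\mu .$$
Thus every later cluster satisfies
$$\mathbb P(\xi_j>k\mid\mathcal F_{j-1})\le4\big(p(k)-p(k+1)\big),\tag{6}$$
and (b) follows.

(c) The sum vanishes for $u>M$. Otherwise let $k=\lfloor u/2\rfloor$. A first cluster contributes at most $Mp(k)$. For a later cluster, $\xi_j1\{\xi_j\ge u\}\le2(\xi_j-k)_+$, and summing (6) bounds the conditional mean of the right side by $8p(k)$. There are $n$ first clusters and fewer than $nM$ others. ∎

### A.3 Frequency of Cuts

**Lemma 3.** *(a) For $k\ge1$, $\ p(3k)\le36\eta\,p(k)+2\beta(k\ell)$.*

*(b) For every $\alpha\in(0,1]$ there is $\Lambda=\Lambda_\alpha\ge\log64$ with the following property. If $\beta(j\ell)\le e^{-\Lambda j^\alpha}$ for all $j\ge1$, then $p(k)\le e^{-k^\alpha}$ for all $k\ge0$.*

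*Proof.* Let $d_j(w)=\|Q^j(w,\cdot)-\mu\|_{\rm TV}$. Total variation is subadditive over products, so $\int d_j\,d\mu\le2\beta(j\ell)$.

(a) Given the history up to time $k$, the probability that $J_{2k+1}=\dots=J_{3k}=0$ is $\mathbb E[p_k(W_{2k})\mid W_k]\le p(k)+d_k(W_k)$. Integrating over $\{J_1=\dots=J_k=0\}$ gives $p(3k)\le p(k)^2+2\beta(k\ell)$. Finally, $p(k)\le36\eta$.

(b) Take $\eta=e^{-\Lambda}$, and define
$$G=\{w:d_j(w)\le e^{-\Lambda j^\alpha/2}\text{ for all }j\ge1\},\qquad E_t=\{J_t=1,\ W_t\in G\}.$$
The probability $\theta=\mathbb P(E_t^c)$ does not depend on $t\ge1$. By Markov's inequality,
$$\theta\le\bar\theta:=36e^{-\Lambda}+2\sum_{j\ge1}e^{-\Lambda j^\alpha/2}.$$
By dominated convergence, we can choose $\Lambda\ge\log64$, depending only on $\alpha$, such that
$$e^2\Big(\bar\theta+\sum_{j\ge1}e^{(1-\Lambda/2)j^\alpha}\Big)\le1.\tag{7}$$

Let $H$ be the first $t\ge1$ at which $E_t$ occurs, and let $f(k)=\mathbb P(H>k)\ge p(k)$. The function $w\mapsto\mathbb P(E_1^c\mid W_0=w)$ takes values in $[0,1]$ and has $\mu$-mean $\theta$. So for $t\le k-2$, the probability of $E_k^c$ given the history up to $t$ is at least $\theta-d_{k-1-t}(W_t)$. Since $W_H\in G$, for $k\ge2$ we obtain
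$$\theta=\mathbb P(E_k^c)\ge f(k)+\sum_{t=1}^{k-2}\mathbb P(H=t)\big(\theta-e^{-\Lambda(k-1-t)^\alpha/2}\big).$$
Rearranging and using $\mathbb P(H=t)\le f(t-1)$ gives
$$f(k)\le\theta f(k-2)+\sum_{j=1}^{k-2}e^{-\Lambda j^\alpha/2}f(k-2-j).$$
We have $f(0)=1$ and $f(1)=\theta\le e^{-1}$. Also $(k-2-j)^\alpha\ge k^\alpha-2-j^\alpha$ for $0\le j\le k-2$. Induction and (7) now give $f(k)\le e^{-k^\alpha}$. ∎

### A.4 From Random to Deterministic Weights

For a nonnegative vector $y$, let $S_y(u)=\sum_{i:y_i\ge u}y_i$. For a bounded nonincreasing $F:(0,\infty)\to[0,\infty)$, let
$$\Gamma(F)=\sup\{\Phi(y):S_y\le F\}.$$
This is monotone in $F$ and at most $D\sup F$. Definition 2 reads
$$N\mathfrak R^b_{n,T}=\Gamma(F_b),\qquad F_b(u)=N\,b(\lceil u\rceil-1)\,1\{u\le T\}.$$

**Lemma 4.** *(a) For $\lambda>0$, $\ \Gamma(\lambda F(\cdot/\lambda))=\lambda\Gamma(F)$. Hence $\Gamma(\lambda F(\cdot/\lambda'))\le\lambda\Gamma(F)$ whenever $0<\lambda'\le\lambda$.*

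*(b) For integers $k\ge1$, $\ \Gamma(F/k)\le\sqrt{2/k}\,\Gamma(F)$.*

*(c) $\Gamma(\max\{F_1,F_2\})\le\Gamma(F_1)+\Gamma(F_2)$.*

*(d) Let $\xi$ be a finite adapted sequence of nonnegative integers such that $\sum_j\mathbb E[\xi_j1\{\xi_j\ge u\}\mid\mathcal F_{j-1}]\le F(u)$ for all $u>0$. Then $\mathbb E\Phi(\xi)\le6\Gamma(F)$.*

*Proof.* Part (a) follows from $S_{\lambda y}(u)=\lambda S_y(u/\lambda)$. Part (b) follows from $S_{y^{(k)}}=kS_y$ and Lemma 1(b).

(c) Let $S_y\le\max\{F_1,F_2\}$. Let $y'$ keep the positive entries with $F_1(y_i)\ge F_2(y_i)$, and let $y''=y-y'$. If $y_i$ is the smallest entry of $y'$ that is at least $u$, then $S_{y'}(u)\le S_y(y_i)\le F_1(y_i)\le F_1(u)$. If there is no such entry, then $S_{y'}(u)=0$. So $S_{y'}\le F_1$, and likewise $S_{y''}\le F_2$. Now use the triangle inequality.

(d) Since the $\xi_j$ are integers, we may replace $F(u)$ by the smaller, left-continuous function $F(\lceil u\rceil)$. If $F(1)=0$, then $\xi=0$. Otherwise let $u_0=\max\{u>0:F(u)\ge u\}$. The vector with the single entry $u_0$ is feasible, so $Du_0\le\Gamma(F)$.

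Write $\xi=\xi'+\xi''$, where $\xi'_j=\xi_j1\{\xi_j\le u_0\}$. Then $\mathbb E\|\xi''\|_1\le\lim_{u\downarrow u_0}F(u)\le u_0$. Hence $\mathbb E\Phi(\xi'')\le\Gamma(F)$.

For integers $1\le k\le u_0$, let
$$Z_k=S_{\xi'}(k)-\sum_j\mathbb E[\xi_j'1\{\xi'_j\ge k\}\mid\mathcal F_{j-1}].$$
Orthogonality of martingale differences gives $\mathbb EZ_k^2\le u_0F(k)$. Each such $k$ has $F(k)\ge u_0$, so it lies in one of the sets
$$I_i=\{k:2^iu_0\le F(k)<2^{i+1}u_0\},\qquad i\ge0.$$
Let $k_i=\min I_i$ for the nonempty sets, and put
$$\lambda=2+2\Big(\sum_iZ_{k_i}^2/F(k_i)^2\Big)^{1/2}.$$
Then $\mathbb E\lambda\le2+2(\sum_i2^{-i})^{1/2}\le5$. For $k\in I_i$,
$$S_{\xi'}(k)\le S_{\xi'}(k_i)\le F(k_i)+|Z_{k_i}|\le\tfrac\lambda2F(k_i)\le\lambda F(k).$$
So $S_{\xi'}\le\lambda F$ everywhere, and (a) gives $\mathbb E\Phi(\xi')\le5\Gamma(F)$. ∎

### A.5 Proof of Theorem 1

Let $\eta=1/1728$. First suppose that $b(T-1)>\eta$. Ordinary symmetrization over the $n$ independent trajectories gives $N\mathbb E\Delta\le\Phi(T\mathbf 1_n)$. Since $S_{T\mathbf 1_n}\le F_b/\eta$, Lemma 4(a) bounds this by $\Gamma(F_b)/\eta$.

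Otherwise let $\ell=\min\{k:b(k)\le\eta\}$, so that $1\le\ell<T$ and $\ell M\le2T$. Define
$$F_p(u)=N\,p(\lfloor u/\ell\rfloor)\,1\{u\le T\}.$$
If $F(u)$ denotes the right side of Lemma 2(c), then $\ell F(u/\ell)\le18F_p(u/2)$. Lemmas 2(a), 4(d) and 4(a) give
$$N\mathbb E\Delta\le6\ell\,\Gamma(F)\le108\,\Gamma(F_p).\tag{8}$$

We claim that for all $u>0$,
$$F_p(u)\le\max\big\{72\eta\,F_p(u/3),\ \eta^{-1}F_b(u/6)\big\}.\tag{9}$$
This is trivial for $u>T$, so let $u\le T$. If $u<3\ell$, then $F_b(u/6)\ge Nb(\ell-1)>\eta N$, and (9) holds. If $u\ge3\ell$, let $k=\lfloor u/(3\ell)\rfloor\ge1$. Then $3k\le\lfloor u/\ell\rfloor$ and $k\ell\ge u/6$. Lemma 3(a) gives $F_p(u)\le36\eta F_p(u/3)+2F_b(u/6)$, which implies (9).

Since $72\eta=3/72$, applying Lemma 4(c), (a) and (b) to (9) yields
$$\Gamma(F_p)\le3\,\Gamma(F_p/72)+\eta^{-1}\Gamma(F_b)\le\tfrac12\Gamma(F_p)+\eta^{-1}\Gamma(F_b).$$
As $\Gamma(F_p)$ is finite, it is at most $2\eta^{-1}\Gamma(F_b)$. With (8), we obtain $\mathbb E\Delta\le216\,\eta^{-1}\mathfrak R^b_{n,T}$ in both cases. Inequality (4) completes the proof. ∎

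### A.6 Proof of Theorem 2

Let $\ell=\lceil\Lambda_\alpha^{1/\alpha}\rceil\tau$, so that Lemma 3(b) applies. Since $nM\le m$, we can pad $\xi$ with zeros to length $m$. By Lemmas 2(b) and 3(b), and because $\lfloor u\rfloor^\alpha\ge u^\alpha-1$, we have $\mathbb P(\xi_j^\alpha>u\mid\mathcal F_{j-1})\le4e^{1-u}$ for $u\ge0$. Hence
$$\mathbb E[e^{\xi_j^\alpha/2}\mid\mathcal F_{j-1}]\le1+4e\le e^3.$$

Let $l_i=\log(em/i)$ and $L_k=l_1+\dots+l_k$. Then $L_k\ge k\log(em/k)\ge\max\{k,\log\binom mk\}$. Define
$$Y=\max_{I\subseteq\{1,\dots,m\}}\Big(\sum_{j\in I}\xi_j^\alpha-10L_{|I|}\Big)\ge0 .$$
Summing over $I$ and conditioning successively gives
$$\mathbb Ee^{Y/2}\le\sum_{k=0}^m\binom mke^{3k-5L_k}\le\sum_{k\ge0}e^{-k}\le2.$$
Therefore $\|Y^{1/\alpha}\|_{L^q}\le C_\alpha q^{1/\alpha}$.

By the definition of $Y$, we have $(\xi_j^\alpha)_j\prec(Y+10l_1,10l_2,\dots,10l_m)$. Apply the increasing convex function $u^{1/\alpha}$, and set $y_i=l_i^{1/\alpha}$. This gives $\xi\prec C_\alpha(y_1+Y^{1/\alpha},y_2,\dots,y_m)$. By Lemma 1(a),
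$$\Phi_q(\xi)\le C_\alpha\big(\Phi(y)+D\sqrt q\,\|y\|_2+DY^{1/\alpha}\big).$$
Comparison with an integral gives $\|y\|_2^2\le m\int_0^1\log^{2/\alpha}(e/u)\,du=C_\alpha m$. Lemma 1(b,c) and summation by parts give
$$\Phi(y)\le\frac{2\Phi(\mathbf 1_m)}{\sqrt m}\sum_{j=1}^m\frac{y_j}{\sqrt j}\le2\Phi(\mathbf 1_m)\int_0^1\frac{\log^{1/\alpha}(e/u)}{\sqrt u}\,du=C_\alpha m\,\mathfrak R_m .$$

Finally, $m\le2N/\min\{\tau,T\}$, so $\min\{\ell,T\}/N\le C_\alpha/m$. Lemma 2(a) now yields, for all $q\ge1$,
$$\|\Delta\|_{L^q}\le C_\alpha\big(\mathfrak R_m+D\sqrt{q/m}+Dq^{1/\alpha}/m\big).$$
Take $q=\log(e/\delta)$. Markov's inequality gives $\mathbb P(\Delta>e\|\Delta\|_{L^q})\le\delta$, and (4) gives the stated bound.

The third term is at most the second when $m\ge q^{2/\alpha-1}$. If $\alpha=1$ and $m<q$, use $\Delta\le D\le D\sqrt{q/m}$ instead. ∎

### A.7 Proof of Corollary 1

The vector $\mathbf 1_N$ is feasible in Definition 2, which gives the lower bound. For the upper bound, write a feasible $y$ as $\sum_{k=0}^{T-1}\min\{(y-k)_+,1\}$, entry by entry. The layer $k=0$ is $\prec\mathbf 1_N$. A layer $k\ge1$ has at most $Nb(k)/k$ nonzero entries, each at most $1$. By Lemma 1(b), it contributes at most $2\sqrt{b(k)/k}\,\Phi(\mathbf 1_N)$. ∎

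### A.8 Proof of Corollary 2

Here $F_b(u)=N\lceil u\rceil^{-\gamma}1\{u\le T\}$. Let $y$ be feasible, with positive entries in decreasing order. Then $iy_i\le S_y(y_i)\le Ny_i^{-\gamma}$, so $y_i\le\bar y_i$ for $i\le N$. The remaining entries are at most $1$ and sum to at most $N$, so they form a vector $\prec\mathbf 1_N\le\bar y$. Hence $\Phi(y)\le2\Phi(\bar y)$.

Conversely, for $1\le u\le T$,
$$S_{\bar y}(u)\le\sum_{i\le Nu^{-1-\gamma}}(N/i)^{1/(1+\gamma)}\le\frac{1+\gamma}\gamma Nu^{-\gamma}.$$
Since all entries of $\bar y$ lie in $[1,T]$, it follows that $S_{\bar y}\le C_\gamma F_b$. Lemma 4(a) gives $\Phi(\bar y)\le C_\gamma\Gamma(F_b)$.

If $\mathfrak R_m\asymp m^{-\kappa}$, Lemma 1(c) gives
$$\max_j\bar y_jj^{1-\kappa}\lesssim\Phi(\bar y)\lesssim\sum_{j\le N}\bar y_jj^{-\kappa}.$$
When $\kappa+1/(1+\gamma)<1$, both sides have order $N^{1-\kappa}$. When $\kappa+1/(1+\gamma)>1$, both have order $\bar y_{j_0}j_0^{1-\kappa}$, where $j_0=\lceil nT^{-\gamma}\rceil$. This is of order $N^{1/(1+\gamma)}$ if $n\le T^\gamma$, and of order $T(nT^{-\gamma})^{1-\kappa}$ otherwise. In each case it is the smaller of the two expressions. Divide by $N$. ∎

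## Appendix B: Proof of Theorem 3

We may assume $D>0$. Fix a profile $b$, a vector $y$ with positive entries that is feasible in Definition 2, and vectors $v_i=\mathbf r(z_i)-\mathbf r(z_i')$.

### B.1 Construction

Let $\nu_i=y_i/(6N\lceil y_i\rceil)$, so that $\sum_i\nu_i\lceil y_i\rceil\le1/6$. Independently at each integer time, at most one job arrives, and a job of type $i$ arrives with probability $\nu_i$. It is active for $\lceil y_i\rceil$ consecutive times, starting with its arrival.

The state is the set of types and ages of the active jobs. This is a finite Markov chain. It is irreducible and aperiodic, because $T$ steps without an arrival lead to the empty state. The actions are $\pm1$, and they do not affect the transitions.

If the state consists of exactly one job, of type $i$, set $\psi(s,+1)=z_i$ and $\psi(s,-1)=z_i'$. In all other states, let $\psi$ equal a fixed point of $\mathcal Z$. For a sign vector $\sigma$, the expert $\pi_\sigma$ plays $\sigma_i$ in the single-job states of type $i$, and plays $+1$ elsewhere.

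*Mixing.* Resample all arrivals at times $t\le0$. The resulting state at time $k\ge1$ is stationary and independent of the original state at time $0$. It equals the original state at time $k$ unless, in one of the two versions, a job that arrived by time $0$ is still active. Actions are functions of states, so every expert satisfies
$$\beta(k)\le2\sum_i\nu_i(\lceil y_i\rceil-k)_+\le\frac1{3N}\sum_{i:y_i>k}y_i\le\frac{b(k)}3.\tag{10}$$

*Stationary mass.* Let $\omega_i$ be the stationary probability that the state is a single job of type $i$. This job has $\lceil y_i\rceil$ possible arrival times. For each of them, a union bound shows that with probability at least $5/6$ no job from another time is active. Hence
$$\omega_i\ge\frac{5y_i}{36N},\qquad\mathbb E_{\pi_\sigma}\mathbf r=v_0+\frac12\sum_i\omega_i\sigma_iv_i,\tag{11}$$
where $v_0$ does not depend on $\sigma$.

*Unseen types.* Draw $\sigma$ uniformly. The state trajectories are independent of $\sigma$. Let $U$ be the set of types that are never active in them. Type $i$ appears in a given trajectory only if it arrives at one of at most $2T$ times. Therefore
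$$\mathbb P(i\notin U)\le2N\nu_i\le1/3.\tag{12}$$

Let $Z=\frac12\sum_{i\in U}\omega_i\sigma_iv_i$. Condition on the state trajectories, on $(\sigma_i)_{i\notin U}$, and on the learner's randomness. Then $\hat\pi$ is fixed, $Z$ is symmetric, and $d_{\mathcal R}(\pi_\sigma,\hat\pi)=\|v+Z\|$ for a fixed vector $v$. Since $\|v+Z\|+\|v-Z\|\ge2\|Z\|$, for all $u$ we have
$$\mathbb E\,d_{\mathcal R}(\pi_\sigma,\hat\pi)\ge\mathbb E\|Z\|,\qquad\mathbb P\big(d_{\mathcal R}(\pi_\sigma,\hat\pi)\ge u\big)\ge\tfrac12\mathbb P(\|Z\|\ge u).\tag{13}$$
The maximum over experts is at least the average, so it remains to bound $\|Z\|$ from below.

### B.2 Proof of Part (a)

Apply Jensen's inequality in $U$. Then use (11), (12), and the fact that the expected norm of a Rademacher sum is monotone in its nonnegative weights:
$$\mathbb E\|Z\|\ge\frac12\,\mathbb E\Big\|\sum_i\mathbb P(i\in U)\,\omega_i\sigma_iv_i\Big\|\ge\frac5{108N}\,\mathbb E\Big\|\sum_i\sigma_iy_iv_i\Big\|.$$
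Choose $y$ and the $v_i$ to nearly attain the suprema in Definition 2. Since $5/108>1/22$, part (a) follows. ∎

### B.3 Proof of Part (b)

Take $b(k)=1\{k<\tau\}$ and $y=(N/m)\mathbf 1_m$. This vector is feasible because $N/m\le\min\{\tau,T\}$. By (10), $\beta(k)\le1/3$ for $1\le k<\tau$, and $\beta(k)=0$ for $k\ge\tau$. So Assumption 3 holds for every $\alpha$. If $\tau$ comes from (3), the original condition $\beta(k)\le\beta_0e^{-\beta_1k^\alpha}$ holds as well, since its right side exceeds $1/e$ for $k<\tau$.

All the $\omega_i$ are equal. Hence $\|Z\|\ge5Z'/(72m)$, where $Z'=\|\sum_{i\in U}\sigma_iv_i\|$. We consider two choices of the $v_i$.

First, choose them so that $\mathbb E\|\sum_i\sigma_iv_i\|\ge\Phi(\mathbf 1_m)/2$. As in Section B.2, $\mathbb EZ'\ge\Phi(\mathbf 1_m)/3$. By Lemma 1(a,b), $\|Z'\|_{L^2}\le\Phi_2(\mathbf 1_m)\le C\Phi(\mathbf 1_m)$. The Paley–Zygmund inequality gives $\mathbb P(Z'\ge\Phi(\mathbf 1_m)/6)\ge c$. By (13), the error is at least $c\,\mathfrak R_m$ with probability at least $2\delta$, provided $\delta_0$ is small enough.

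Second, let all the $v_i$ equal one vector of norm at least $D/2$. Then $Z'\ge\frac D2|\sum_{i\in U}\sigma_i|$. By (12) and Markov's inequality, $|U|\ge m/2$ with probability at least $1/3$. We use the standard lower bound for binomial tails,
$$\mathbb P\big(|\sigma_1+\dots+\sigma_k|\ge c\min\{k,\sqrt{ku}\}\big)\ge e^{-u},\qquad k\ge1,\ u\ge1.$$
Take $u=\log(1/(12\delta))$, which is at least $\max\{1,\frac12\log(1/\delta)\}$ when $\delta\le1/144$. By (13), the error is at least $cD\min\{1,\sqrt{\log(1/\delta)/m}\}$ with probability at least $\frac12\cdot\frac13\cdot12\delta=2\delta$.

Use whichever choice gives the larger threshold. That threshold is at least half the sum of the two, which proves part (b). ∎
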